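# A short proof of the strong oracle property for the AR process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Na and Kwon (2018) showed that, for a sparse autoregressive (AR) process of growing order, the oracle least squares estimator is asymptotically the only local minimizer of a non-convex penalized sum of squares. We give a short and self-contained proof with the same rates. The sample covariance matrix is compared with a random multiple of the autocovariance matrix, which removes the strong stability assumption on the errors and the limit theory that accompanies it. One identity then shows that the objective function increases along every ray from the oracle estimator. The argument also gives the weak oracle property and the consistency of the generalized information criterion, the latter under a weaker condition on the signal size.

**Keywords:** autoregressive process, non-convex penalty, oracle property, martingale difference, tuning parameter selection

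## 1. Introduction

Finding the non-zero coefficients of an autoregressive (AR) process is a classical problem in time series analysis. Information criteria solve it consistently (Na, 2017), but require a search over subsets of lags. Penalized estimation avoids this search (Nardi and Rinaldo, 2011; Sang and Sun, 2015; Kwon *et al.*, 2017), and has also been developed for vector processes (Basu and Michailidis, 2015; Zhu, 2020).

Non-convex penalties such as the smoothly clipped absolute deviation (SCAD) (Fan and Li, 2001) and the minimax concave penalty (MCP) (Zhang, 2010) do not shrink large coefficients, but they can create many local minimizers. The main theorem of Na and Kwon (2018), the strong oracle property, says that for the AR process there is asymptotically only one, the oracle least squares estimator (LSE). Their proof is the only one we know under their assumptions. It extends the estimates of Kwon *et al.* (2017) for processes that are strongly stable in the sense of Wu (2005), and applies a functional central limit theorem. It then obtains the weak oracle property from the Karush–Kuhn–Tucker conditions, and finally invokes the uniqueness theorem of Kim and Kwon (2012). The general uniqueness theorem of Loh and Wainwright (2017) does not cover this setting, since it requires the curvature of the loss to exceed the concavity of the penalty.

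In this paper, we prove the theorem without these tools, using two observations. First, the sample covariance matrix need not estimate the autocovariance matrix. It suffices that it be close to a positive random multiple of that matrix, and this follows from the orthogonality of martingale differences. Second, the objective function is a non-negative quadratic form plus a sum of unimodal functions of one variable, all centered at the oracle LSE. Existence, global optimality and uniqueness then follow together.

Both observations have antecedents. Separating the sample variance of the errors from a sample autocovariance is a classical device for fixed lags (Hannan and Heyde, 1972; Davis and Resnick, 1986; Phillips and Solo, 1992). We show that the rate condition of Na and Kwon (2018) makes it valid for growing orders. Kim *et al.* (2008) proved global optimality for the SCAD by a coordinatewise comparison, and Selesnick and Bayram (2014) moved a diagonal part of the quadratic loss into the penalty to obtain convexity. We use the same splitting but need only unimodality. For the score, we use the exponential supermartingale of Bercu and Touati (2008, Lemma B.1), whose short proof is included.

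Section 2 defines the estimator, Section 3 states the results, and Section 4 gives two examples concerning the assumptions. The proofs are in the Appendix.

## 2. Penalized estimation for the AR process

Suppose that $y_1,\dots,y_n$ are observed from

$$y_t-\mu=\sum_{j=1}^p\beta_j(y_{t-j}-\mu)+\varepsilon_t,\qquad t\in\mathbb Z. \tag{2.1}$$

Write $\mathcal S_F=\{1,\dots,p\}$, $\mathcal S_T=\{j:\beta_j\ne0\}$, $q=|\mathcal S_T|$ and $N=n-p$. We take $q\ge1$ and $p\ge2$, as is the case whenever there are both zero and non-zero coefficients. Given estimators $m_0,\dots,m_p$ of $\mu$, put

$$Q(\mathbf b)=\sum_{t=p+1}^n\Big\{(y_t-m_0)-\sum_{j=1}^pb_j(y_{t-j}-m_j)\Big\}^2,\qquad L_\lambda(\mathbf b)=Q(\mathbf b)+2N\sum_{j=1}^pJ_\lambda(|b_j|),$$

where $J_\lambda$ is a penalty with tuning parameter $\lambda>0$. The penalized estimator $\hat{\boldsymbol\beta}^\lambda$ minimizes $L_\lambda$ over $\mathbb R^p$. The oracle LSE $\hat{\boldsymbol\beta}^o$ minimizes $Q$ over the vectors that vanish outside $\mathcal S_T$.

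## 3. Asymptotic properties

The order $p$ and the coefficients $\boldsymbol\beta$ may depend on $n$. We write $a_n\ll b_n$ when $a_n/b_n\to0$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix.

### 3.1. Assumptions on the model and the penalty

Let $\gamma$ be the autocovariance function of $\{y_t\}$, let $\Gamma_p=(\gamma(j-k))_{1\le j,k\le p}$, and let $\Gamma_p(\mathcal S_T)$ be its submatrix indexed by $\mathcal S_T$. Define

$$\kappa=\|\Gamma_p(\mathcal S_T)^{-1}\|_\infty,\quad \rho=\lambda_{\min}(\Gamma_p),\quad \beta_*=\min_{j\in\mathcal S_T}|\beta_j|,\quad r_n=\sqrt{\frac{\log p+\kappa^2\log q}{n}}.$$

In the following conditions, the positive constants $\Psi,\sigma,K$ and $a$ do not depend on $n$.

**(C1)** $y_t-\mu=\sum_{i\ge0}\psi_i\varepsilon_{t-i}$, where $\psi_0=1$ and $\sum_i|\psi_i|\le\Psi$.

**(C2)** The $\varepsilon_t$ are martingale differences for a filtration $\{\mathcal F_t\}$, with $E\varepsilon_t^2=\sigma^2$ and $E\varepsilon_t^4\le K$.

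**(C3)** The ratio $s=\sum_{t=p+1}^n\varepsilon_t^2/(N\sigma^2)$ satisfies $1/s=O_P(1)$.

**(C4)** $(1+\kappa)p\ll\sqrt n$ and $\max_{0\le j\le p}|m_j-\mu|=O_P(n^{-1/2})$.

**(P)** $J_\lambda(x)=\int_0^x\nabla J_\lambda(t)\,dt$, where $(\lambda-x/a)_+\le\nabla J_\lambda(x)\le\lambda I(x<a\lambda)$ for almost every $x>0$.

Since $\psi_0=1$, the matrix $\Gamma_p$ is positive definite.

These conditions follow from those of Na and Kwon (2018). Their (E1)–(E5) with $\nu\ge4$ contain (C1) and (C2), their (3.3) and (3.4) contain (C4), and their (P1)–(P3) imply (P). The uniformity of $\Psi$ in $n$ is implicit in their proofs, and Example 2 shows that it cannot simply be omitted. They further assume that $\varepsilon_t$ is a fixed measurable function of independent and identically distributed (iid) variables $\eta_t,\eta_{t-1},\dots$. Such a process is stationary and ergodic, so the ergodic theorem gives $s\to1$ in probability, and hence (C3). Their strong stability assumption is not used here.

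### 3.2. Oracle properties

**Theorem 1.** *(Weak oracle property) Suppose that (C1)–(C4) and (P) hold and that*

$$r_n\ll\lambda\ll\beta_*. \tag{3.1}$$

*Then, with probability tending to 1, $\hat{\boldsymbol\beta}^o$ is a local minimizer of $L_\lambda$.*

The next theorem is the main result. Condition (3.2) is exactly condition (3.6) of Na and Kwon (2018), and the proof does not use Theorem 1.

**Theorem 2.** *(Strong oracle property) Suppose that (C1)–(C4) and (P) hold and that*

$$p\ll\rho\sqrt n,\qquad r_n/\rho\ll\lambda\ll\rho\beta_*. \tag{3.2}$$

*Then, with probability tending to 1, the function $\tau\mapsto L_\lambda(\hat{\boldsymbol\beta}^o+\tau\mathbf d)$ is strictly increasing on $[0,\infty)$ for every $\mathbf d\neq\mathbf 0$. On this event, $\hat{\boldsymbol\beta}^o$ is the global minimizer and the only local minimizer of $L_\lambda$.*

**Remark 1.** The two usual centerings, $m_j=\sum_{t=1}^ny_t/n$ and $m_j=\sum_{t=p+1}^ny_{t-j}/N$, satisfy the second part of (C4). The first has variance $O(1/n)$ by (A.1), and the second is treated in (A.5). Thus $\mathbf P(\hat{\boldsymbol\beta}^\lambda=\hat{\boldsymbol\beta}^o)\to1$ for both, which is Corollary 1 of Na and Kwon (2018).

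### 3.3. Tuning parameter selection

For $\alpha>0$, the generalized information criterion (Kim *et al.*, 2012; Na, 2017) is

$$\mathrm{GIC}(\lambda)=\log Q(\hat{\boldsymbol\beta}^\lambda)+\alpha|\mathcal S_\lambda|,\qquad \mathcal S_\lambda=\{j:\hat\beta^\lambda_j\ne0\}.$$

**Theorem 3.** *Suppose that (C1)–(C4) and (P) hold and that*

$$p\ll\rho\sqrt n,\qquad r_n\ll\rho^2\beta_*,\qquad p\alpha\to0,\qquad r_n^2/\rho\ll\alpha\ll\rho\beta_*^2. \tag{3.3}$$

*Then, for $\lambda_0=\sqrt{r_n\beta_*}$,*

$$\lim_{n\to\infty}\mathbf P\Big(\inf_{\lambda:\,\mathcal S_\lambda\ne\mathcal S_T}\mathrm{GIC}(\lambda)>\mathrm{GIC}(\lambda_0)\Big)=1.$$

**Remark 2.** Theorem 3 of Na and Kwon (2018), whose proof uses the same condition on the $m_j$, also requires $p\alpha\ll\rho\beta_*^2$ and $\sqrt{p/n}\ll\rho\beta_*$. For constant $\kappa$ and $\rho$, their requirement $\beta_*\gg\sqrt{p\alpha}$ is relaxed here to $\beta_*\gg\sqrt\alpha$.

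## 4. Examples

Neither example is used in the proofs. The first shows that consistency of the sample covariance matrix, a key step of the earlier proof, can fail under our assumptions.

**Example 1.** Let $\varepsilon_t=U\eta_t$, where the $\eta_t$ are iid standard normal and $U$ is independent of them and uniform on $\{1,2\}$. Then (C2) holds and $s\to2U^2/5$ in probability, so (C3) holds as well. By (A.3), the sample variance of the process does not estimate $\gamma(0)$. Theorems 1–3 nevertheless cover these errors.

The second example explains why the summability in (C1) is read uniformly in $n$.

**Example 2.** Let $p=2$, $m_j=\mu=0$ and $y_t=\beta_2y_{t-2}+\varepsilon_t$ with iid standard normal errors. Then $\rho=1/\kappa=\gamma(0)=1/(1-\beta_2^2)$. Take $\lambda=\sqrt{\gamma(0)/n}$, and let $g_1$ be the sample average of $y_{t-1}$ times the oracle residual. For fixed $\beta_2\in(0,1)$, the martingale central limit theorem shows that $g_1/\lambda$ is asymptotically standard normal. Hence $\mathbf P(|g_1|>\lambda)>0.3$ for large $n$, and this remains true if $\beta_2\uparrow1$ slowly enough. Along such a sequence (C2)–(C4), (3.1) and (3.2) hold, and $\sum_i|\psi_i|$ is finite for each $n$. But when $|g_1|>\lambda$, a small change of $b_1$ decreases $L_\lambda$, so $\hat{\boldsymbol\beta}^o$ is not a local minimizer.

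## 5. Concluding remarks

The oracle properties for the AR process need no rate of convergence for the sample variance of the errors. To the required accuracy, that quantity only rescales the sample covariance matrix, and the shape of the objective function is insensitive to the scale. It would be interesting to know whether the factor $\kappa$ in $r_n$ can be removed when the errors have only four moments.

## Appendix

Write $\langle\xi_t\rangle=N^{-1}\sum_{t=p+1}^n\xi_t$ for a time average. Let $z_t=y_t-\mu$, $x_{tj}=y_{t-j}-m_j$ and $e_t=x_{t0}-\sum_{j=1}^p\beta_jx_{tj}$. Define the matrix $\mathbf G$ and the vector $\mathbf w$ by

$$G_{jk}=\langle x_{tj}x_{tk}\rangle,\qquad w_j=\langle x_{tj}e_t\rangle,\qquad j,k\in\mathcal S_F.$$

Conditions (C1) and (C2) give

$$Es=1,\qquad Ez_t^4\le\Psi^4K,\qquad \rho\le\|\Gamma_p\|_\infty\le\sum_{h\in\mathbb Z}|\gamma(h)|\le\sigma^2\Psi^2. \tag{A.1}$$

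We also have

$$\sum_j|\beta_j|\le\kappa\sigma^2\Psi^2,\qquad \sum_ii|\psi_i|\le\Psi^2p\sum_j|\beta_j|\ll\sqrt n. \tag{A.2}$$

The first bound follows from the Yule–Walker equations $\boldsymbol\beta_{\mathcal S_T}=\Gamma_p(\mathcal S_T)^{-1}(\gamma(j))_{j\in\mathcal S_T}$, because by symmetry $\kappa$ is also the largest absolute column sum of the inverse. For the second, put $\psi(x)=\sum_i\psi_ix^i$ and $\phi(x)=1-\sum_j\beta_jx^j$. Comparing the coefficients of $\varepsilon_{t-i}$ in (2.1) gives $\phi\psi=1$, so $\psi'=-\phi'\psi^2$. Now sum the absolute values of the coefficients and use (C4).

**Lemma 1.** *Under (C1)–(C4),*

$$\|\mathbf G-s\Gamma_p\|_\infty=O_P(p/\sqrt n), \tag{A.3}$$

$$\|\mathbf w_{\mathcal S}\|_\infty=O_P\big(\sqrt{\log(2|\mathcal S|)/n}\big)\quad\text{for }\mathcal S=\mathcal S_T\text{ and }\mathcal S=\mathcal S_F. \tag{A.4}$$

**Proof:** We first remove the centering. Take $n>2p$ and let $B=\{1,\dots,p\}\cup\{n-p+1,\dots,n\}$. Shifting a time average back by at most $p$ steps changes only the terms indexed by $B$. Since $E\langle z_t\rangle^2\le\sum_h|\gamma(h)|/N$,

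$$\max_{0\le j\le p}|\langle z_{t-j}\rangle|\le|\langle z_t\rangle|+\frac1N\sum_{t\in B}|z_t|=O_P(n^{-1/2}). \tag{A.5}$$

Also $\langle\varepsilon_t\rangle=O_P(n^{-1/2})$. With $u_j=m_j-\mu$, we have $x_{tj}=z_{t-j}-u_j$ and $e_t=\varepsilon_t-v$, where $v=u_0-\sum_j\beta_ju_j=o_P(1)$ by (A.2) and (C4). Multiplying out gives, uniformly in $j$ and $k$,

$$G_{jk}=\langle z_{t-j}z_{t-k}\rangle+O_P(1/n),\quad w_j=\langle z_{t-j}\varepsilon_t\rangle+o_P(n^{-1/2}),\quad \langle e_t^2\rangle=s\sigma^2+o_P(1). \tag{A.6}$$

Next we prove (A.3). Let $\hat\gamma(h)=\langle z_tz_{t-h}\rangle$, and set $\psi_i=0$ for $i<0$. Since $s\gamma(h)=\langle\varepsilon_t^2\rangle\sum_i\psi_i\psi_{i-h}$,

$$\hat\gamma(h)-s\gamma(h)=\sum_{i\ne l}\psi_i\psi_{l-h}\langle\varepsilon_{t-i}\varepsilon_{t-l}\rangle+\sum_i\psi_i\psi_{i-h}\langle\varepsilon_{t-i}^2-\varepsilon_t^2\rangle.$$

Each average in the first sum consists of martingale differences with second moments at most $K$. In each average in the second sum, all but at most $2i$ of the squares cancel. By (A.2), uniformly in $h\ge0$,

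$$E|\hat\gamma(h)-s\gamma(h)|\le\Psi^2\sqrt{\frac KN}+\frac{2\sigma^2\Psi}N\sum_ii|\psi_i|=O(n^{-1/2}).$$

By shifting and the Cauchy–Schwarz inequality, $\langle z_{t-j}z_{t-k}\rangle$ differs from $\hat\gamma(|j-k|)$ by at most $N^{-1}\sum_{t\in B}z_t^2$. Each lag occurs at most twice in a row of the matrix, so

$$\|\mathbf G-s\Gamma_p\|_\infty\le2\sum_{h=0}^{p-1}|\hat\gamma(h)-s\gamma(h)|+\frac pN\sum_{t\in B}z_t^2+O_P\Big(\frac pn\Big)=O_P\Big(\frac p{\sqrt n}+\frac{p^2}n\Big).$$

This is (A.3), as $p\ll\sqrt n$.

For (A.4), we use $e^{x-x^2/2}\le1+x+x^2/2$. This holds because $\log(1+x+x^2/2)-x+x^2/2$ vanishes at 0 and its derivative $x(2+x+x^2)/(2+2x+x^2)$ has the sign of $x$. Put $\sigma_t^2=E(\varepsilon_t^2|\mathcal F_{t-1})$. Taking $x=\theta z_{t-j}\varepsilon_t$ with $\theta\in\mathbb R$ gives

$$E\big(e^{\theta z_{t-j}\varepsilon_t-\theta^2z_{t-j}^2(\varepsilon_t^2+\sigma_t^2)/2}\,\big|\,\mathcal F_{t-1}\big)\le\big(1+\theta^2z_{t-j}^2\sigma_t^2/2\big)e^{-\theta^2z_{t-j}^2\sigma_t^2/2}\le1.$$

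All lags share the same bound

$$\sum_{t=p+1}^nz_{t-j}^2(\varepsilon_t^2+\sigma_t^2)\le V:=\sum_{t=1}^n(z_t^4+\varepsilon_t^4+\sigma_t^4),\qquad EV=O(n).$$

With $M_j=N\langle z_{t-j}\varepsilon_t\rangle$, successive conditioning therefore gives $Ee^{\pm\theta M_j-\theta^2V/2}\le1$. Summing over the two signs and over $j\in\mathcal S$, and applying Jensen's inequality, we get for $\theta>0$

$$\theta E\max_{j\in\mathcal S}|M_j|-\theta^2EV/2\le\log(2|\mathcal S|).$$

Take $\theta=\sqrt{\log(2|\mathcal S|)/n}$ and use (A.6). □

Now put $\boldsymbol\delta=\hat{\boldsymbol\beta}^o-\boldsymbol\beta$ and $\mathbf g=\mathbf w-\mathbf G\boldsymbol\delta$. The normal equations for $\hat{\boldsymbol\beta}^o$ are $\mathbf g_{\mathcal S_T}=\mathbf 0$, and

$$Q(\hat{\boldsymbol\beta}^o+\mathbf d)=Q(\hat{\boldsymbol\beta}^o)+N(\mathbf d^T\mathbf G\mathbf d-2\mathbf g^T\mathbf d),\qquad\mathbf d\in\mathbb R^p. \tag{A.7}$$

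The next lemma is the usual perturbation step, as in Lemma 2 of Na and Kwon (2018), with $s\Gamma_p$ in place of $\Gamma_p$.

**Lemma 2.** *Under (C1)–(C4), $\hat{\boldsymbol\beta}^o$ is unique with probability tending to 1, and $\|\boldsymbol\delta\|_\infty+\|\mathbf g\|_\infty=O_P(r_n)$.*

**Proof:** By (A.3), (C3) and (C4), we have $\kappa\|\mathbf G-s\Gamma_p\|_\infty<s/2$ with probability tending to 1. On this event, every $\mathbf d$ that vanishes outside $\mathcal S_T$ satisfies

$$s\|\mathbf d\|_\infty\le\kappa\|(s\Gamma_p\mathbf d)_{\mathcal S_T}\|_\infty\le\kappa\|(\mathbf G\mathbf d)_{\mathcal S_T}\|_\infty+s\|\mathbf d\|_\infty/2.$$

Hence the normal equations $(\mathbf G\boldsymbol\delta)_{\mathcal S_T}=\mathbf w_{\mathcal S_T}$ have only one solution, and

$$\|\boldsymbol\delta\|_\infty\le2\kappa\|\mathbf w_{\mathcal S_T}\|_\infty/s=O_P\big(\kappa\sqrt{\log(2q)/n}\big). \tag{A.8}$$

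This is $O_P(r_n)$ even if $q=1$, since then $\kappa=1/\gamma(0)\le\sigma^{-2}$. Finally, $\|\mathbf G\|_\infty=O_P(1)$ by (A.1) and (A.3), so $\|\mathbf g\|_\infty\le\|\mathbf w\|_\infty+\|\mathbf G\|_\infty\|\boldsymbol\delta\|_\infty=O_P(r_n)$. □

Both oracle properties come from the following form of (A.7), which is valid for any $c\ge0$:

$$\frac{L_\lambda(\hat{\boldsymbol\beta}^o+\mathbf d)-Q(\hat{\boldsymbol\beta}^o)}{2N}=\frac12\mathbf d^T(\mathbf G-c\mathbf I)\mathbf d+\sum_{j=1}^pf_j(d_j), \tag{A.9}$$

where $f_j(x)=cx^2/2-g_jx+J_\lambda(|\hat\beta^o_j+x|)$.

**Proof of Theorem 1:** By Lemma 2 and (3.1), $\|\mathbf g\|_\infty<\lambda$ and $\min_{j\in\mathcal S_T}|\hat\beta_j^o|>a\lambda$ with probability tending to 1. Take $c=0$ in (A.9), so that the quadratic form is non-negative. Near 0, the function $f_j$ is constant for $j\in\mathcal S_T$, while $f_j(x)\ge(\lambda-|g_j|)|x|-x^2/(2a)\ge0=f_j(0)$ for $j\notin\mathcal S_T$. □

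**Proof of Theorem 2:** Take $c=s\rho/2$. The spectral norm of a symmetric matrix is at most its largest absolute row sum. So (A.3), (C3) and $p\ll\rho\sqrt n$ give, with probability tending to 1,

$$\lambda_{\min}(\mathbf G)\ge s\rho-\|\mathbf G-s\Gamma_p\|_\infty\ge c>0. \tag{A.10}$$

Since $\rho=O(1)$ and $1/c=O_P(1/\rho)$, Lemma 2 and (3.2) also give, with probability tending to 1,

$$\|\mathbf g\|_\infty<\lambda\min(1,ac),\qquad\min_{j\in\mathcal S_T}|\hat\beta_j^o|\ge\beta_*/2>a\lambda+\lambda/c. \tag{A.11}$$

These are essentially the conditions of Kim and Kwon (2012), and we show directly that they suffice. Each $f_j$ is locally Lipschitz. If $j\notin\mathcal S_T$, then $\hat\beta_j^o=0$, and for almost every $x$

$$\operatorname{sgn}(x)f_j'(x)\ge c|x|+(\lambda-|x|/a)_+-|g_j|\ge\lambda\min(1,ac)-|g_j|>0.$$

If $j\in\mathcal S_T$, then $g_j=0$, and for almost every $x$

$$\operatorname{sgn}(x)f_j'(x)\ge c|x|-\lambda I(|\hat\beta_j^o+x|<a\lambda)>0,$$

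because by (A.11) the indicator vanishes unless $|x|>\lambda/c$. Thus every $f_j$ strictly increases as its argument moves away from 0.

Replace $\mathbf d$ by $\tau\mathbf d$ in (A.9), with $\mathbf d\ne\mathbf 0$. The quadratic form is non-decreasing in $\tau\ge0$ by (A.10), and the sum is strictly increasing. This proves the first assertion and global optimality. No other point is a local minimizer, since any small step from it toward $\hat{\boldsymbol\beta}^o$ lowers $L_\lambda$. □

The last lemma is needed only for tuning parameter selection. Here $\|\mathbf b\|_0$ is the size of the support of $\mathbf b$.

**Lemma 3.** *Under (C1)–(C4) and (3.3), with probability tending to 1,*

$$\inf_{\operatorname{supp}(\mathbf b)\ne\mathcal S_T}\{\log Q(\mathbf b)+\alpha\|\mathbf b\|_0\}>\log Q(\hat{\boldsymbol\beta}^o)+\alpha q.$$

**Proof:** Let $\hat\sigma^2=Q(\hat{\boldsymbol\beta}^o)/N=\langle e_t^2\rangle-\mathbf w^T\boldsymbol\delta$. By (A.4) and (A.8), $\mathbf w^T\boldsymbol\delta=O_P(\kappa q\log(2q)/n)=o_P(1)$, so $\hat\sigma^2=s\sigma^2+o_P(1)$ by (A.6). Take $c=s\rho/2$. By Lemma 2 and (3.3), with probability tending to 1 we have (A.10) and

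$$\hat\sigma^2>0,\qquad c\min_{j\in\mathcal S_T}(\hat\beta_j^o)^2\ge2\alpha\hat\sigma^2,\qquad\|\mathbf g\|_\infty^2/c\le\alpha\hat\sigma^2/2,\qquad p\alpha\le1.$$

Suppose that the support of $\mathbf b$ omits $k$ indices of $\mathcal S_T$ and contains $l$ indices outside $\mathcal S_T$, where $k+l\ge1$. Put $\mathbf d=\mathbf b-\hat{\boldsymbol\beta}^o$. The quantity $cd_j^2-2g_jd_j$ equals $c(\hat\beta_j^o)^2$ at an omitted index, is at least $-g_j^2/c$ at an added index, and is non-negative elsewhere. By (A.7) and (A.10),

$$\frac{Q(\mathbf b)}{Q(\hat{\boldsymbol\beta}^o)}\ge1+2\alpha k-\frac{\alpha l}2>e^{\alpha k}+e^{-\alpha l}-1\ge e^{\alpha(k-l)}.$$

The second inequality uses $e^x<1+2x$ and $e^{-x}<1-x/2$ on $(0,1]$, and the third is $(e^{\alpha k}-1)(1-e^{-\alpha l})\ge0$. Take logarithms and note that $k-l=q-\|\mathbf b\|_0$. The inequality stays strict for the infimum because there are only finitely many pairs $(k,l)$. □

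**Proof of Theorem 3:** We have $r_n/(\rho\lambda_0)=\lambda_0/(\rho\beta_*)=\sqrt{r_n/(\rho^2\beta_*)}\to0$, so $\lambda_0$ satisfies (3.2). By Theorem 2 and (A.11), $\mathrm{GIC}(\lambda_0)=\log Q(\hat{\boldsymbol\beta}^o)+\alpha q$ with probability tending to 1. Lemma 3 completes the proof. □
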